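# A SHARP THRESHOLD FOR ONE INNER ITERATION PER BARRIER UPDATE IN A KERNEL-BASED INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

Complexity bounds for kernel-based large-update methods allow at least $\sqrt n$ inner iterations after every update of the barrier parameter. We ask when a single one is enough, for the kernel functions of Amini and Peyghami with exact line search. The proximity threshold is taken below a constant that does not depend on the problem or its dimension. For each barrier degree $q\ge1$ we find a critical value $\theta_q$ of the update parameter. Below it, on every problem with an interior point, the number of inner iterations exceeds the number of updates by an amount bounded in terms of the constraint matrix and the algorithm's parameters, whatever the accuracy. Above it, the excess is unbounded for almost every problem and almost every starting point. Moreover, the iteration counts are then chaotic on a family of problems with two variables.

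## 1. INTRODUCTION

Since the work of Karmarkar [7], interior point methods have been observed to take far fewer steps than their analysis allows. We study this discrepancy for the pair of linear optimisation problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We assume the interior point condition: some feasible pair $(x,s)$ is positive.

Our notation is as follows. The all-one vector is $e$. Products, quotients and scalar functions of vectors act coordinatewise. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on the parameters $q$ and $\theta$ introduced below. Those in $\mathcal O_\tau(\cdot)$ may also depend on $\tau$.

The map $(x,s)\mapsto xs$ is an analytic diffeomorphism from the positive feasible pairs onto $\mathbb R^n_{++}$ (see [10]). The preimages $(x(\mu),s(\mu))$ of the vectors $\mu e$ form the *central path*. A large-update method multiplies $\mu$ by a constant $1-\theta$. It then performs *inner iterations* until a proximity function falls below a threshold $\tau$. A *kernel function* determines both the proximity function and the search direction. Amini and Peyghami [3] introduced the family

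$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\exp(\xi^{-q}-1)\,d\xi,\qquad q\ge1, \tag{1}$$

whose member $q=1$ also appears in [4]. They bounded the total number of inner iterations by $\mathcal O(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon))$, where $\varepsilon$ is the accuracy. Other kernels give $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ ([4, 9]), and the wide neighbourhood method of [1] gives $\mathcal O(\sqrt n\log(n/\varepsilon))$. Salahi and Terlaky [11] dispense with the inner loop by choosing $\mu$ adaptively, which does not guarantee a fixed reduction per step.

In all these bounds the coefficient of $\log(1/\varepsilon)$ grows with $n$. Bounds that do not involve $\varepsilon$ at all are known for layered least squares methods ([2, 13]), which use special directions and adaptive updates. We keep the directions and the fixed updates of [3], and ask: *when is one inner iteration per update enough?*

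Let $N$ be the number of updates and $K$ the number of inner iterations under exact line search. We find a number $\theta_q\in(63/64,\,120/121)$ with the following properties. In the first two, $\tau$ is at most a positive constant depending only on $q$ and $\theta$.

1. If $\theta<\theta_q$, then on every problem
$$N\le K\le N+\mathcal O_\tau\big(n^5(\log n)^{1+1/q}\log(\bar\chi^*_A+n)\big),$$
where $\bar\chi^*_A$ is a condition number of $A$ (Theorem 4.3). The coefficient of $\log(1/\varepsilon)$ is thus independent of $n$, and is the least possible.
2. If $\theta>\theta_q$, then $K-N\to\infty$ as $\varepsilon\to0$, for almost every problem and almost every starting point (Theorem 5.3).
3. If $\theta>\theta_q$, $n$ is even and $\tau/n$ is small, then the updates that need a second inner iteration can be made to encode any binary sequence without three equal consecutive terms. This happens in a one-parameter family of problems started on the central path (Theorem 5.5).

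The bound in the first statement improves on the worst-case bounds above when $\varepsilon$ is small in terms of $n$ and $\bar\chi^*_A$. The threshold comes from a special feature of (1): the derivative of its barrier term tends to $-\exp(-1)$ at infinity, and not to zero.

The upper bound uses the curvature integral of Sonnevend, Stoer and Zhao [12] and its estimate by Monteiro and Tsuchiya [8]. The closest precedents for the other two statements concern affine scaling, where chaotic behaviour was found by Castillo and Barnes [6] and by Bruin, Fokkink, Gu and Roos [5]. From [5] we take the idea of studying the problem-independent map obtained by dropping the product of the primal and dual steps. Here that product is estimated, so the conclusions apply to the algorithm itself.

Section 2 describes the algorithm, and Section 3 determines $\theta_q$. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains some final remarks.

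## 2. PRELIMINARY

Let $L$ be the null space of $A$. For a positive feasible pair $(x,s)$ and $\mu>0$, put

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad \eta=w-e,\qquad \Psi=\sum_{i=1}^n\psi(v_i).$$

With $G(t)=\sqrt t\,\psi'(\sqrt t)$, the search direction of [3] is the solution of

$$\Delta x\in L,\qquad \Delta s\in L^\perp,\qquad s\Delta x+x\Delta s=-\mu G(w). \tag{2}$$

A step of size $\alpha$ replaces $w$ by

$$w(\alpha)=w-\alpha G(w)+\alpha^2\Delta x\Delta s/\mu. \tag{3}$$

**Algorithm 1.** Primal-dual algorithm with exact line search

> **Input:** $q\ge1$, $\theta\in(0,1)$, $\tau>0$, $\varepsilon\in(0,n]$, and a positive feasible pair $(x,s)$ with $\Psi<\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\varepsilon$ **do**
> - $\mu:=(1-\theta)\mu$;
> - **while** $\Psi\ge\tau$ **do**: solve (2), and set $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$, where $\alpha$ minimises $\Psi$ subject to positivity.

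The start $x=s=e$ of [3] is a special case. Put $R=1/(1-\theta)$. There are $N=\lfloor\log(n/\varepsilon)/\log R\rfloor+1$ *outer iterations*. Let $k_j$ be the number of inner iterations in the $j$th of them. The sequence $(k_j)$ does not depend on $\varepsilon$, and $K=k_1+\dots+k_N$.

**LEMMA 2.1.** *On any line through a positive feasible pair with nonzero direction in $L\times L^\perp$, the function $\Psi$ has a unique minimiser among the positive pairs. The minimiser depends analytically on the point and the direction.*

PROOF: Write $\psi(t)=(t^2-1)/2+\psi_b(t)$, so that $\psi_b'<0<\psi_b''$. Since $\Delta x^T\Delta s=0$, the sum $\sum v_i^2$ is affine along the line. Evaluating $x$, $s$ and $v$ at the moving point, we obtain

$$\frac{d^2\Psi}{d\alpha^2}=\frac14\sum_{i=1}^n\Big[v_i^2\psi_b''(v_i)\Big(\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}\Big)^2-v_i\psi_b'(v_i)\Big(\frac{\Delta x_i}{x_i}-\frac{\Delta s_i}{s_i}\Big)^2\Big]>0 .$$

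At either end of the interval of positivity some $v_i$ tends to $0$ or $\infty$, so $\Psi\to\infty$. The implicit function theorem completes the proof. □

**LEMMA 2.2.** *If $\tau\le1$, then $k_j=\mathcal O_\tau(\sqrt n(\log n)^{1+1/q})$ for all $j$.*

PROOF: Let $\delta=\|\psi'(v)\|/2$. We use three facts from [3, Lemmas 3.3, 4.2 and Section 5.1]: $\Psi\le2\delta^2$; after an update $\Psi=\mathcal O(n)$; and some feasible step decreases $\Psi$ by at least

$$\frac{\delta^2}{1+q(4\delta+1)(1+\log(4\delta+1))^{1+1/q}}.$$

For $\delta\ge\sqrt{\tau/2}$, this is at least a positive constant times the increasing function $\delta/(2+\log(1+\delta))^{1+1/q}$. Hence each inner iteration lowers $\sqrt\Psi$ by at least a constant times $(\log n)^{-1-1/q}$. The constants depend only on $q,\theta,\tau$. □

Near the central path we use the quantities

$$\pi=\sqrt{8\Psi/(q+1)},\qquad \varrho=\sqrt{8\tau/(q+1)},$$

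so that the inner loop runs while $\pi\ge\varrho$. We have $\psi(t)\ge(t-1)^2/2$ and $\psi''(1)=q+1$. Therefore

$$\pi=\|\eta\|\big(1+\mathcal O(\|\eta\|)\big) \tag{4}$$

whenever $\pi$ or $\|\eta\|$ is below a constant depending only on $q$. A subscript $+$ marks a value after an inner iteration.

**LEMMA 2.3.** *If $\pi$ is below a constant depending only on $q$, then an inner iteration gives $\pi_+=\mathcal O(\pi^2)$.*

PROOF: The vectors $v\Delta x/x$ and $v\Delta s/s$ are orthogonal with sum $-\psi'(v)$, so both are $\mathcal O(\|\eta\|)$. Their product is $\Delta x\Delta s/\mu$. Thus $\alpha=1/G'(1)$ is feasible, and (3) gives $w(\alpha)-e=\mathcal O(\|\eta\|^2)$. Exact line search does at least as well, and (4) applies. □

## 3. THE MULTIPLIER OF THE KERNEL FUNCTIONS

Suppose for a moment that the last term of (3) is absent. An update takes $w=e$ to $Re$, and the step size $\alpha_0=(R-1)/G(R)$ takes it back to $e$. With this step size, a small deviation from $e$ is multiplied by

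$$M=R\big(1-\alpha_0G'(R)\big). \tag{5}$$

We call $M$ the *multiplier*. For the logarithmic kernel, $G(t)=t-1$ and $M=0$.

**LEMMA 3.1.** *For the kernel (1), $M<1$ for all $\theta$. The function*

$$F(\beta)=(\beta^2-1)(1+q\beta^{-q})+4-4\beta\exp(1-\beta^{-q})$$

*has exactly one zero $\beta_q$ in $(1,\infty)$, and $8<\beta_q<11$. Put $\theta_q=1-\beta_q^{-2}$. Then $M+1$ has the sign of $\theta_q-\theta$.*

PROOF: Let $\beta=\sqrt R$, $u=\beta^{-q}$ and $h=\exp(u-1)$. From (5),

$$1-M=\frac{\beta^2-1}{2}\cdot\frac{\beta\psi''(\beta)-\psi'(\beta)}{\psi'(\beta)}=\frac{(\beta^2-1)(1+qu)h}{2(\beta-h)}. \tag{6}$$

So $M<1$, and $M+1$ has the sign of $-F(\beta)$.

Let $1<\beta\le3$. We have $\exp(1-u)\ge2-u$ and $qu\log\beta=-u\log u\le1-u$. Also $\beta-1/\beta<4\log\beta$, as one sees by comparing derivatives. Hence

$$F(\beta)\le(\beta-1)(\beta-3)+(1-u)\beta\Big(\frac{\beta-1/\beta}{\log\beta}-4\Big)<0 .$$

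Let $3\le\beta\le8$. Since $\log\beta>1$, we have $u\le qu\le1/\beta$. Hence $F(\beta)\le\beta^2+\beta+3-4\exp(1)(\beta-1)$. This convex bound is negative at $3$ and at $8$.

Let $\beta\ge8$. Since $\log\beta>2$, we have $q^2u\le1/\beta$. Hence

$$F'(\beta)=\big(2\beta-4\exp(1-u)\big)(1+qu)-\frac{(\beta^2-1)q^2u}{\beta}\ge15-4\exp(1)>0 .$$

Finally, $F(11)>124-44\exp(1)>0$. □

Numerically, $\theta_1\approx0.985$. By (6), $M\sim-\sqrt R/(2\exp(1))$ as $\theta\to1$.

We also need the expansion of $G$ at $1$. From $\psi''(1)=q+1$ and $\psi'''(1)=-2q^2-q$ we get

$$G(1+t)=G'(1)\big(t+\kappa t^2+\mathcal O(|t|^3)\big),\qquad \kappa=\frac{1-2q^2}{4(q+1)}\ne0 . \tag{7}$$

The derivative of $\psi(\sqrt t)$ is $G(t)/(2t)$. So, when $\eta_+$ is small, the optimality condition of the line search reads

$$\big(\eta_++(\kappa-1)\eta_+^2+\mathcal O(\|\eta_+\|^3)\big)^Tw'(\alpha)=0. \tag{8}$$

## 4. THE EFFECT OF AN UPDATE AND THE COMPLEXITY OF THE ALGORITHM

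Let $P$ be the orthogonal projection onto $\operatorname{diag}(x(\mu))^{-1}L$, and put

$$p=Pe,\qquad \bar p=e-p,\qquad D=\operatorname{diag}(p),\qquad W=(I-P)DP,\qquad \gamma(\mu)=\|p\bar p\|+\|W\|_F .$$

Differentiating $x(\mu)s(\mu)=\mu e$ gives $p=\mu x'/x$ and $\bar p=\mu s'/s$. Thus $p\bar p=\mu x's'$ measures the curvature of the path. The term $W$ is needed because the iterates do not lie on the path. We show that the multiplier governs every update at which $\gamma$ is small, and then count the other updates.

### 4.1. THE FIRST INNER ITERATION

Put $M_1=\theta+(1-\theta)M$ and $\lambda=\max\{|M|,|M_1|\}$. Since $M<M_1<1$, we have $\lambda<1$ for $\theta<\theta_q$, and $\lambda=|M|$ otherwise.

**LEMMA 4.1.** *There is $c_0=c_0(q,\theta)>0$ with the following property. Suppose that $\pi\le c_0$ and $\gamma=\gamma(\mu)\le c_0$ before an update. Then the update followed by one inner iteration gives*

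$$\pi_+\le\lambda\pi+\mathcal O(\pi^2+\gamma).$$

PROOF: Divide $x$ by $x(\mu)$ and $s$ by $s(\mu)$. We may then assume that $\mu=1$, that $P$ projects onto $L$, and that $x=e+\xi$, $s=e+\sigma$ with $\xi\in L$, $\sigma\in L^\perp$.

The equation $\xi^T\sigma=0$ is equivalent to $\|\sqrt x-\sqrt s\|=\|v-e\|$. As $\sqrt{v_i}$ lies between $\sqrt{x_i}$ and $\sqrt{s_i}$, both $\xi$ and $\sigma$ are $\mathcal O(\|\eta\|)$. Hence $\xi+\sigma=\eta+\mathcal O(\|\eta\|^2)$. Moreover, $|p_i\bar p_i|\le\gamma$ implies $-\gamma\le p_i\le1+\gamma$.

After the update, (2) becomes $s\Delta x+x\Delta s=-G(R(e+\eta))/R$. Write

$$\alpha_0\Delta x=-\theta p+\xi',\qquad \alpha_0\Delta s=-\theta\bar p+\sigma',\qquad Q=D(I-P)+(I-D)P .$$

Here $\xi'\in L$ and $\sigma'\in L^\perp$. Since $\alpha_0G(R)/R=\theta$ and $\alpha_0G'(R)=1-M/R$, we obtain

$$s\xi'+x\sigma'=\theta Q(\xi+\sigma)-(1-M/R)\eta+\mathcal O(\|\eta\|^2).$$

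The left side equals $\xi'+\sigma'+\mathcal O(\|\eta\|\,\|\xi'+\sigma'\|)$. It follows that $\xi'$ and $\sigma'$ are $\mathcal O(\|\eta\|)$, and that

$$\xi'+\sigma'=\theta Q\eta-(1-M/R)\eta+\mathcal O(\|\eta\|^2).$$

The step $\alpha_0$ leads to $(e-\theta p,\ e-\theta\bar p)+\mathcal O(\|\eta\|)$, which is positive if $c_0$ is small. By (3),

$$\begin{aligned}w(\alpha_0)-e&=M\eta+R\theta^2p\bar p-R\theta Q(\xi'+\sigma')+\mathcal O(\|\eta\|^2)\\&=\big(MI+\theta(R-M)Q-R\theta^2Q^2\big)\eta+\mathcal O(\|\eta\|^2+\gamma).\end{aligned} \tag{9}$$

Now $D^2-D$ and $DP-PD=W-W^T$ are $\mathcal O(\gamma)$. Hence $Q-Q^T$ and $Q^2-Q$ are $\mathcal O(\gamma)$. Rounding the eigenvalues of $(Q+Q^T)/2$ to $0$ or $1$ gives an orthogonal projection $\Pi$ with $Q=\Pi+\mathcal O(\gamma)$. The matrix in (9) is therefore $M(I-\Pi)+M_1\Pi+\mathcal O(\gamma)$, whose norm is at most $\lambda+\mathcal O(\gamma)$. Exact line search does at least as well as $\alpha_0$, so (4) gives the result. □

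### 4.2. ITERATION COMPLEXITY

Let $\bar\chi_A=\sup_Y\|A^T(AYA^T)^{-1}AY\|$ and $\bar\chi_A^*=\inf_Y\bar\chi_{AY}$, where $Y$ ranges over the positive diagonal matrices. Monteiro and Tsuchiya [8] proved that, for all $b$ and $c$ satisfying the interior point condition,

$$\mathcal I:=\int_0^\infty\|\mu x'(\mu)s'(\mu)\|^{1/2}\,\frac{d\mu}{\mu}=\mathcal O\big(n^{3.5}\log(\bar\chi_A^*+n)\big). \tag{10}$$

**LEMMA 4.2.** *For $0<\gamma_0<1$, the number of integers $j\ge0$ with $\gamma(R^{-j})>\gamma_0$ is $\mathcal O(n(1+\mathcal I))$, with a constant depending only on $\gamma_0$ and $\theta$.*

PROOF: Let a dot denote the derivative with respect to $t=\log\mu$. If the columns of $U_0$ form a basis of $L$, then $U=\operatorname{diag}(x(\mu))^{-1}U_0$ satisfies $\dot U=-DU$. Differentiating $P=U(U^TU)^{-1}U^T$ and using $(I-P)p=0$, we find

$$\dot P=-W-W^T,\qquad \dot p=(I-2P)(p\bar p). \tag{11}$$

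Consequently,

$$\frac{d}{dt}\operatorname{tr}(DP)=\sum_{i=1}^n\dot p_iP_{ii}-2\|W\|_F^2 .$$

Both $\|p\|$ and $\|\bar p\|$ are at most $\sqrt n$. So $|\operatorname{tr}(DP)|\le n$, and the sum above is at most $\sqrt n\|p\bar p\|\le n\|p\bar p\|^{1/2}$. Integration gives $\int\|W\|_F^2\,dt\le n+n\mathcal I/2$. Hence

$$\int\big(\|p\bar p\|^{1/2}+\|W\|_F^2\big)\,dt\le n(1+\mathcal I). \tag{12}$$

Where $\gamma\le1$ we have $\|D\|\le2$. There, by (11), the derivative of $p\bar p$ and the Frobenius norm of $\dot W$ are bounded by an absolute constant. Thus $\min\{\gamma,1\}$ is Lipschitz in $t$ with an absolute constant.

If $\gamma(R^{-j})>\gamma_0$, then $\gamma>\gamma_0/2$ on an interval centred at $t=-j\log R$. Its length can be taken smaller than $\log R$ and dependent only on $\gamma_0$ and $\theta$. These intervals are disjoint, and on each the integrand in (12) is at least $\gamma_0^2/16$. □

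**THEOREM 4.3.** *For $q\ge1$ and $0<\theta<1$ there are positive constants $\tau_0$ and $C$, depending only on $q$ and $\theta$, such that the following holds for $0<\tau\le\tau_0$. On every input of Algorithm 1 we have $k_j\ge1$ for all $j$, and*

$$K\le\begin{cases}N+E,&\theta<\theta_q,\\[2pt] (1+C\sqrt\tau)N+E,&\theta=\theta_q,\\[2pt] \Big(1+\dfrac{2\log|M|}{\log(1/\tau)-C}\Big)N+E,&\theta>\theta_q,\end{cases}$$

*where*

$$E=\mathcal O_\tau\big(n^{3/2}(\log n)^{1+1/q}(1+\mathcal I)\big)=\mathcal O_\tau\big(n^5(\log n)^{1+1/q}\log(\bar\chi_A^*+n)\big).$$

PROOF: Throughout, $\tau_0$ is taken sufficiently small. Before an update, $\pi<\varrho$ and so $\|\eta\|\le2\varrho$. After it, $w\ge R(1-2\varrho)e$, which forces $\Psi\ge\tau$. Hence $k_j\ge1$.

Call an outer iteration *regular* if $\gamma(\mu)\le\varrho^2$ before its update. By Lemma 4.2, only $\mathcal O_\tau(n(1+\mathcal I))$ outer iterations are not regular. By Lemma 2.2, their inner iterations are accounted for by $E$.

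In a regular outer iteration, Lemma 4.1 gives

$$\pi_+\le\lambda\pi+\mathcal O(\varrho^2) \tag{13}$$

after the first inner iteration. If $\theta<\theta_q$, then $\lambda<1$, so $\pi_+<\varrho$ and $k_j=1$.

Let $\theta\ge\theta_q$. If a second inner iteration occurs, then by (13) and Lemma 2.3 it ends with $\pi=\mathcal O(\varrho^2)<\varrho$. So $k_j\le2$.

Consider a run of consecutive regular outer iterations. Let $j$ and $j+i$ be successive indices in it at which two inner iterations occur. Iterating (13) gives

$$\varrho\le\mathcal O(\varrho^2)(1+\lambda+\dots+\lambda^i).$$

For $\lambda=1$, this means $1/i=\mathcal O(\sqrt\tau)$. For $\lambda=|M|>1$, it means $i\ge(\log(1/\tau)-C)/(2\log|M|)$. This bounds the number of second inner iterations, apart from the first one in each run. There are $\mathcal O_\tau(n(1+\mathcal I))$ maximal runs, so these first ones are also accounted for by $E$. The second expression for $E$ follows from (10). □

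## 5. UPDATES BEYOND THE CRITICAL VALUE

In this section $\theta>\theta_q$, so $M<-1$.

### 5.1. A NORMAL FORM

Constants in this subsection may depend on $n$. Almost every triple $(A,b,c)$ satisfying the interior point condition has a nondegenerate optimal basis $B$. Writing $\bar B$ for its complement, this means

$$\bar b=A_B^{-1}b>0,\qquad \bar c=c_{\bar B}-A_{\bar B}^TA_B^{-T}c_B>0 .$$

Put

$$H=-\operatorname{diag}(\bar b)^{-1}A_B^{-1}A_{\bar B}\operatorname{diag}(\bar c)^{-1},\qquad Z=\mu\begin{pmatrix}0&H\\-H^T&0\end{pmatrix},\qquad u=\frac{(\bar bs_B,\ \bar cx_{\bar B})}{\mu}.$$

The equality constraints become $(x_B/\bar b,\ s_{\bar B}/\bar c)=e+Zu$. Hence $w=u(e+Zu)$, and (2) and (3) become

$$(e+Zu)\Delta u+u(Z\Delta u)=-G(w),\qquad w(\alpha)=w-\alpha G(w)+\alpha^2\Delta u\,(Z\Delta u). \tag{14}$$

Every matrix $H$ gives a problem with an interior point, as one sees by taking $u>0$ small. For $w$ in a compact subset of $\mathbb R^n_{++}$ and $Z$ small,

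$$u=w+\mathcal O(\|Z\|),\qquad \Delta u=-G(w)+\mathcal O(\|Z\|\,\|G(w)\|). \tag{15}$$

Let $S(w,Z)$ be the value of $w$ after one inner iteration. By Lemma 2.1, $S$ is analytic for $w\ne e$. An update followed by one inner iteration sends $\eta$ to

$$T(\eta,Z)=S\big(R(e+\eta),Z/R\big)-e .$$

The map $T$ is analytic near $(0,0)$. At that point the step size is $\alpha_0$ and $T=0$. To first order in $(\eta,Z)$, (14) gives

$$T=M\eta+R\theta^2Ze-(\alpha-\alpha_0)G(R)e,$$

and (8) gives $e^TT=0$. Since $e^TZe=0$, we conclude that

$$T(\eta,Z)=M\Pi_0\eta+R\theta^2Ze+\mathcal O(\|\eta\|^2+\|Z\|^2),\qquad \Pi_0=I-ee^T/n. \tag{16}$$

**LEMMA 5.1.** *For almost every $H$ and every $\mu=R^{-j}$ with integer $j\ge0$, the preimage of a null set under $S(\cdot,Z)$ is a null set.*

PROOF: The Jacobian determinant of $S$ with respect to $w$ is analytic on the connected set of pairs $(w,Z)$ with $w\ne e$. It suffices to show that it is not identically zero. Its zero set is then null. By Fubini's theorem, for almost every $H$, each of the countably many maps in question is then a local diffeomorphism outside a null set.

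Take $Z=0$ and $w=e+t\eta$, with $\eta\ne0$ fixed and $t$ small. The direction $G(e+t\eta)/t$ is analytic and nonzero at $t=0$. So, by Lemma 2.1, $S(e+t\eta,0)$ extends analytically in $(t,\eta)$ across $t=0$.

Lemma 2.3 gives $\eta_+=\mathcal O(t^2)$. By (7) and (14), $\alpha G'(1)=1+\mathcal O(t)$, and $\eta_++\kappa t^2\eta^2$ is a multiple of $\eta$ up to $\mathcal O(|t|^3)$. By (8), $\eta^T\eta_+=\mathcal O(|t|^3)$. Therefore

$$S(e+t\eta,0)=e-\kappa t^2\Phi(\eta)+\mathcal O(|t|^3),\qquad \Phi(\eta)=\eta^2-\frac{\sum_i\eta_i^3}{\|\eta\|^2}\,\eta .$$

Choose $\eta$ with no zero coordinate and $\sum_i\eta_i^3=0$. The Jacobian matrix of $\Phi$ at this point is

$$\operatorname{diag}(\eta)\Big(2I-\frac{3\,e(\eta^2)^T}{\|\eta\|^2}\Big).$$

The second factor has eigenvalues $2$ and $-1$, so this matrix is nonsingular. The expansion of $S$ may be differentiated in $\eta$, by analyticity. Since $\kappa\ne0$, the Jacobian of $S$ is nonsingular at $e+t\eta$ for small $t\ne0$. □

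### 5.2. ALMOST EVERY PROBLEM

Let $\eta^j$ and $Z_j$ be the values of $\eta$ and $Z$ at the end of the $j$th outer iteration. Then $Z_j=R^{-j}Z_0\to0$.

**LEMMA 5.2.** *Let $\tau$ be below a constant depending only on $q$ and $\theta$, and let the problem have a nondegenerate optimal basis. If $k_j=1$ for all large $j$, then $\eta^j\to0$.*

PROOF: We have $\|\eta^j\|\le2\varrho$ for all $j$. Average the coordinates of (3), using $\Delta x^T\Delta s=0$. For large $j$, this shows that the step from $\eta^j$ to $\eta^{j+1}$ has size $\alpha=\alpha_0+\mathcal O(\varrho)$, with a constant independent of $n$. By (14) and (15), as $j\to\infty$,

$$\eta^{j+1}=g_j(\eta^j)+o(1),\qquad g_j(t)=R(1+t)-\alpha G(R(1+t))-1 .$$

On $[-2\varrho,2\varrho]$ we have $g_j'=M+\mathcal O(\varrho)\le-(1+|M|)/2$. So the spread $\ell_j=\max_i\eta_i^j-\min_i\eta^j_i$ satisfies

$$\ell_{j+1}\ge\tfrac12(1+|M|)\,\ell_j-o(1).$$

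The spread is bounded, so taking upper limits gives $\ell_j\to0$. Thus $R(e+\eta^j)=R_je+o(1)$ for some numbers $R_j$ near $R$. The step size $(R_j-1)/G(R_j)$ is feasible for large $j$ by (15), and it yields $w=e+o(1)$. Exact line search does at least as well. □

**THEOREM 5.3.** *Let $q\ge1$ and $\theta_q<\theta<1$. There is $\tau_0=\tau_0(q,\theta)>0$ such that the following holds for $0<\tau\le\tau_0$ and $1\le m<n$. For almost every $(A,b,c)$ satisfying the interior point condition, and almost every starting pair with $\Psi<\tau$, we have $k_j\ge2$ for infinitely many $j$. In particular, $K-N\to\infty$ as $\varepsilon\to0$.*

Here "almost every" refers to Lebesgue measure on the data and on the affine space of feasible pairs.

PROOF: For each basis, $(A,b,c)\mapsto(A_B,\bar b,c_B,\bar c,H)$ is a smooth change of coordinates. We may therefore assume that $H$ satisfies the conclusion of Lemma 5.1.

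Fix $\epsilon_0>0$ with $|M|-2\epsilon_0>1$ and $6\epsilon_0\le|M|$. By (16), there is a closed ball $\mathcal U$ about $0$ with the following property: for all large $j$, the derivative of $T(\cdot,Z_j)$ on $\mathcal U$ is within $\epsilon_0$ of $M\Pi_0$. For such $j$, let $\mathcal X_j$ be the closed set of points of $\mathcal U$ that remain in $\mathcal U$ under the successive maps $T(\cdot,Z_j),T(\cdot,Z_{j+1}),\dots$.

Let $d$ be the difference of two points of $\mathcal X_j$, and let $d_+$ be the difference of their images. If $\|d\|\le2\|\Pi_0d\|$, then

$$\|\Pi_0d_+\|\ge(|M|-2\epsilon_0)\|\Pi_0d\|,\qquad \|d_+\|\le(|M|+2\epsilon_0)\|\Pi_0d\|\le2\|\Pi_0d_+\| .$$

This can be repeated indefinitely. Since $\mathcal U$ is bounded, $d=0$. In particular, $\mathcal X_j$ meets each hyperplane orthogonal to $e$ in at most one point. As $n\ge2$, it is a null set.

If $k_j=1$ for all large $j$, then Lemma 5.2 gives $\eta^j\in\mathcal X_j$ for some $j$. For fixed $k_1,\dots,k_j$, the vector $e+\eta^j$ arises from the initial $w$ by finitely many scalings and maps $S(\cdot,Z_i)$. By Lemma 5.1, the starting points concerned form a null set. There are only countably many choices of $j,k_1,\dots,k_j$. The last assertion follows because $k_j\ge1$ for all $j$. □

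### 5.3. CHAOTIC ITERATION COUNTS

For $0<a<1$, consider the problem

$$(P_a)\qquad\min\{x_1+x_2:\ x_1-ax_2=1-a,\ x\ge0\},$$

started at $x=s=e$. Here $B=\{1\}$, and $H=a/(1-a^2)$ takes every positive value. With $\zeta=(1,-1)$ we have $Ze=\mu H\zeta$. Write $\eta=z\zeta+re$, and put

$$\nu=\frac{RG'(R)}{G(R)},\qquad \omega=1-\kappa-\frac\nu M,\qquad C_1=\kappa(\omega+\kappa)=\kappa\Big(1-\frac{\nu}{M}\Big).$$

Since $\nu>0>M$, we have $C_1\ne0$. The next lemma says that a first inner iteration multiplies $z$ by $M$, while a second one cubes it.

**LEMMA 5.4.** *Let $\rho>0$ be sufficiently small, $H\le\rho^4$ and $\mu\le1$.*

*(i) If $\|\eta\|\le2\rho$, then an update followed by one inner iteration gives*

$$z_+=Mz\,(1+\mathcal O(\rho))+R\theta^2\mu H\,(1+\mathcal O(\rho)),\qquad r_+=\omega z_+^2+\mathcal O(\rho^3),$$

*where $\mu$ is the value before the update.*

*(ii) If $\rho\le|z|\le|M|\rho$ and $r=\omega z^2+\mathcal O(\rho^3)$, then an inner iteration without an update gives $\eta_+=\mathcal O(\rho^2)$ and $z_+=C_1z^3(1+\mathcal O(\rho))$.*

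PROOF: (i) By (16) and analyticity, $T(\eta,Z)=T(\eta,0)+R\theta^2Ze+\mathcal O(\rho\|Z\|)$. So it suffices to treat $Z=0$.

The two coordinates can then be interchanged, so $z_+$ is odd in $z$ and $r_+$ is even in $z$. Also $T(re,0)=0$. Hence $z_+=Mz(1+\mathcal O(\rho))$ and $r_+=z^2(C_2+\mathcal O(\rho))$ for some constant $C_2$.

To find $C_2$, take $r=0$. Then $w'(\alpha)=-G(R)(e+\nu z\zeta+\mathcal O(z^2))$, and (8) gives

$$r_++(\kappa-1)z_+^2+\nu zz_+=\mathcal O(|z|^3).$$

Thus $C_2=\omega M^2$.

(ii) Lemma 2.3 gives $\eta_+=\mathcal O(\rho^2)$. By (7),

$$G(e+\eta)=G'(1)\big(z\zeta+(\omega+\kappa)z^2e+\mathcal O(\rho^3)\big).$$

By (15), $\alpha\Delta u=u_+-u=\mathcal O(\rho)$, while $\|\Delta u\|$ is of exact order $\rho$. So $\alpha=\mathcal O(1)$. The last term of (14) and its derivative in $\alpha$ are therefore $\mathcal O(\rho^6)$.

The $\zeta$-component of $w(\alpha)$ now gives $\alpha G'(1)=1+\mathcal O(\rho)$. Its $e$-component gives $r_+=-\kappa z^2+\mathcal O(\rho^3)$. Finally, (8) gives

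$$z_+z+r_+(\omega+\kappa)z^2=\mathcal O(\rho^5),$$

so that $z_+=C_1z^3+\mathcal O(\rho^4)$. □

On a logarithmic scale, the passage from one second inner iteration to the next is therefore close to a tripling map of the circle.

**THEOREM 5.5.** *Let $q\ge1$ and $\theta_q<\theta<1$. There is $c_1=c_1(q,\theta)>0$ such that, for even $n$ and $0<\tau\le c_1n$, some integer*

$$J=\frac{\log(n/\tau)}{\log|M|}+\mathcal O(1)$$

*has the following property. Let $d_1,d_2,\dots\in\{0,1\}$ have no three equal consecutive terms. Then there is $a\in(0,1)$ such that, on the product of $n/2$ copies of $(P_a)$ started at $x=s=e$, every $k_j$ equals $1$ or $2$, and the indices $j_1<j_2<\cdots$ with $k_j=2$ satisfy*

$$j_{l+1}-j_l=J+d_l,\qquad l=1,2,\dots .$$

PROOF: All the copies move identically. So it suffices to treat one copy with the threshold $2\tau/n$, which we write as $(q+1)\rho^2/4$. We take $H\in[\rho^5,\rho^4]$. Below, $o(1)$ refers to $\rho\to0$, uniformly in $H$, $l$ and the sequence $(d_l)$.

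Define the *phase* of an outer iteration as $\log(|z|/\rho)/\log|M|$, where $z$ is taken after its first inner iteration. At that moment, by (4) and Lemma 5.4(i), the ratio of $\Psi$ to the threshold is $z^2/\rho^2+\mathcal O(\rho)$. So $k_j=1$ if the phase is at most $-1/200$. By Lemma 5.4(ii), $k_j=2$ if the phase lies in $[1/200,1]$.

Put

$$\Lambda=-\frac{\log(|C_1|\rho^2)}{\log|M|},\qquad J=\lfloor\Lambda\rfloor-1 .$$

Suppose that outer iteration $j$ has phase $t\in[1/200,1]$. It ends with $|z|$ of exact order $\rho^3$. From then on, the term containing $H$ in Lemma 5.4(i) is $\mathcal O(\rho|z|)$. Hence, for $1\le i\le J+1$ and as long as no second inner iteration intervenes, outer iteration $j+i$ has phase

$$3t-\Lambda+i+o(1). \tag{17}$$

Define target phases by

$$t_l=\frac{\Lambda-J}{2}-\sum_{i\ge0}d_{l+i}3^{-i-1}.$$

They satisfy $t_{l+1}=3t_l-\Lambda+J+d_l$. We have $1\le\Lambda-J<2$, and the hypothesis on $(d_l)$ puts the sum in $[1/27,\,1/2-1/27]$. So $t_l\in[1/27,\,26/27]$.

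We construct nested closed intervals $E_l$ of values of $H$ with two properties:

- on $E_l$, the counts $k_j$ with $j\le j_l$ are as required;
- the phase of outer iteration $j_l$ maps $E_l$ continuously onto $[t_l-0.01,\,t_l+0.01]$.

Until a second inner iteration occurs, and for $j=\mathcal O(\log(1/\rho))$, Lemma 5.4(i) shows that the $j$th outer iteration has

$$z=C_0H\big(M^j-R^{-j}+o(|M|^j)\big),\qquad C_0=\frac{R\theta^2}{M-1/R}.$$

Choose $j_1$ and a subinterval of $[\rho^5,\rho^4]$ on which $j_1+\log(|C_0|H/\rho)/\log|M|$ ranges over $[t_1-0.02,\,t_1+0.02]$. On this subinterval, $k_j=1$ for $j<j_1$ and $k_{j_1}=2$. The phase at $j_1$ is continuous and its range contains $[t_1-0.01,\,t_1+0.01]$. The intermediate value theorem provides $E_1$.

Given $E_l$, put $j_{l+1}=j_l+J+d_l$, and note that $1/27-0.03>1/200$. By (17), the phases strictly between $j_l$ and $j_{l+1}$ are at most $-1/200$ throughout $E_l$. If $t$ is the phase at $j_l$, then the phase at $j_{l+1}$ is

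$$t_{l+1}+3(t-t_l)+o(1)\in[1/200,1].$$

So the counts up to $j_{l+1}$ are as required. This phase is continuous on $E_l$, and its range contains $[t_{l+1}-0.01,\,t_{l+1}+0.01]$. This provides $E_{l+1}$.

Any $H\in\bigcap_lE_l$ has the stated property. □

For $n=2$, these problems satisfy

$$\liminf_{\varepsilon\to0}\frac KN\ \ge\ 1+\frac{\log|M|}{\log(1/\tau)+\mathcal O(1)} .$$

Thus the excess rate in the third case of Theorem 4.3 is correct up to a factor $2+o(1)$ as $\tau\to0$.

## 6. CONCLUSION

For the kernel functions (1), with exact line search and a small proximity threshold, the multiplier (5) decides whether one inner iteration per update eventually suffices. If $|M|<1$, it does on every problem, and the extra work is bounded independently of $b$, $c$ and $\varepsilon$. If $|M|>1$, it almost never does.

The multiplier is easy to compute, and it can guide the choice of a kernel. For example, divide the integrand in (1) by $\xi$. Then $G(t)=t-\exp(t^{-q/2}-1)$ is strictly concave, with $G'>1$ and $G(R)<R$. By (5), this kernel has $0<M<1$ for every $\theta$.

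Three questions remain open. We have not decided whether $K-N$ is bounded at $\theta=\theta_q$. We have not closed the factor $2$ between Theorems 4.3 and 5.5. Finally, the constant $\tau_0$ may be smaller than $1$, and our upper bounds do not cover larger thresholds.
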